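# An elementary proof of the detection guarantee for Informative Canonical Correlation Analysis (ICCA)

Claude

*Autonomous unpublished manuscript*

***Abstract*—Asendorf and Nadakuditi showed that ICCA detects every correlated component of two low-rank-signal-plus-Gaussian-noise datasets once each signal strength exceeds the fourth root of the dimension-to-sample ratio. Their proof rests on the resolvent theory of spiked random matrices. We give a short proof from first principles. In a suitable basis, the Gram matrix of each dataset converges to a fixed operator whose leading eigenvectors are geometric sequences, and the detection threshold is the condition that these sequences decay. The only probabilistic tools are rotational invariance, the chi-square tail bound and the law of large numbers. The proof gives the almost sure limit of every ICCA coefficient, for real or complex data, with repeated signal strengths and any number of correlated components.**

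***Index Terms*—Canonical correlation analysis, Detection limits, Spiked models, Band reduction**

## I. Introduction

Canonical correlation analysis (CCA) measures the linear dependence between two datasets [1]. Its empirical version behaves poorly in high dimensions. Pezeshki et al. [2] showed that its leading coefficient equals one, with or without a signal, whenever the two dimensions add up to more than the sample size. For larger samples, Bao et al. [3] found a level of correlation below which it still fails.

Asendorf and Nadakuditi [4], building on [5], studied a remedy called informative CCA (ICCA), which retains only the leading right singular vectors of each data matrix. Their main result [4, Theorem V.2] says that ICCA detects all correlated components, however weak the correlation, provided that each signal is above the Baik–Ben Arous–Péché threshold [6] of its own dataset.

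Their proof imports the singular vector limits of Benaych-Georges and Nadakuditi [7] and adds a further resolvent argument. The treatments of a single spiked dataset by Paul [8] and by Johnstone and Yang [9] also go through resolvents and the Marchenko–Pastur law. Recently, Yoon et al. [10] extended the one-dataset limits to the angles between the principal eigenspaces of two independent samples with distinct spikes.

We prove the theorem of [4] without any of these results. We rotate the noise into a band matrix, write down the eigenvectors of the limiting operator, and observe that the parts of these vectors outside the signal subspaces point in independent random directions.

The ingredients have a history. Reductions of Gaussian matrices to tridiagonal or bidiagonal form are due to Trotter [11] and Silverstein [12], who used them to bound extreme eigenvalues; see also [13]. The band reduction in our Lemma A.1 is that of Bloemendal and Virág [14, Section 2], who used it to study near-critical fluctuations. Passing from a tridiagonal model to an operator on the half-line is explained in [15], and this viewpoint is a known route to the eigenvalue transition for a rank-one perturbation of the Gaussian orthogonal ensemble [16]. The split into signal and noise rows, and the use of rotational invariance for the uninformative part of an eigenvector, appear in [8]. Our contribution is to turn these ideas into a complete proof for the singular subspaces of two dependent datasets of any fixed ranks.

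Section II gives the model and Section III the ICCA statistic. Section IV states the results and compares the two proofs, and Section V concludes. The Appendix contains all proofs, including that of the band reduction.

## II. Setup

We work over $\mathbb F=\mathbb R$ or $\mathbb C$; in the real case, "unitary" means orthogonal. A vector or matrix is *standard Gaussian* if its entries are independent $\mathcal N(0,1)$ or $\mathcal{CN}(0,1)$ variables. We write $\|\cdot\|$ for the Euclidean or operator norm and $\sigma_i$ for the $i$-th largest singular value.

The data matrices $X=[x_1,\dots,x_n]$ and $Y=[y_1,\dots,y_n]$ follow the model of [4]:

$$x_t=U_xs_{x,t}+z_{x,t},\qquad y_t=U_ys_{y,t}+z_{y,t}. \tag{1}$$

Here $U_x\in\mathbb F^{p\times k_x}$ and $U_y\in\mathbb F^{q\times k_y}$ have orthonormal columns. The noise vectors $z_{x,t},z_{y,t}$ are standard Gaussian and are independent of each other and of the signals. The pairs $(s_{x,t},s_{y,t})$ are i.i.d., with a law that does not depend on $n$. The signal $s_{x,t}$ is centered Gaussian with covariance

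$$\Theta_x=\operatorname{diag}\big((\theta^{(x)}_1)^2,\dots,(\theta^{(x)}_{k_x})^2\big),\qquad \theta^{(x)}_1\ge\dots\ge\theta^{(x)}_{k_x}>0,$$

and likewise for $s_{y,t}$. Put

$$K_{xy}=\mathbb E[s_{x,t}s_{y,t}^H]=\Theta_x^{1/2}P_{xy}\Theta_y^{1/2},\qquad \widetilde K_{xy}=(I+\Theta_x)^{-1/2}K_{xy}(I+\Theta_y)^{-1/2}.$$

The singular values $\kappa_1\ge\kappa_2\ge\cdots$ of $\widetilde K_{xy}$ are the population canonical correlations. Exactly $k=\operatorname{rank}K_{xy}$ of them are positive.

Throughout, $p,q,n\to\infty$ with $p/n\to c_x$ and $q/n\to c_y$, where $c_x,c_y\in[0,\infty)$. All limits of random quantities are almost sure, and $o(1)$ denotes a term whose norm tends to zero.

## III. Detection of correlated signals using informative CCA

Let the columns of $\mathring V_x$ be the $k_x$ leading right singular vectors of $X$, and those of $\mathring V_y$ the $k_y$ leading right singular vectors of $Y$. The ICCA coefficients are

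$$\widehat\rho^{(i)}_{\rm icca}=\sigma_i\big(\mathring V_x^H\mathring V_y\big),\qquad 1\le i\le\min(k_x,k_y).$$

The matrix $\widehat C_{\rm icca}$ of [4] has two further isometric factors, which do not change these singular values.

As in the proof in [4], we retain the true numbers $k_x,k_y$ of singular vectors, and detection means that $\widehat\rho^{(k)}_{\rm icca}$ has a positive almost sure limit. Retaining more vectors can only increase each coefficient, so the lower bound below then holds for the limit inferior.

## IV. Main Results

### A. ICCA

The hypothesis of [4, Theorem V.2] is

$$\min_i\theta^{(x)}_i>c_x^{1/4}\quad\text{and}\quad\min_j\theta^{(y)}_j>c_y^{1/4}. \tag{2}$$

Under (2), the diagonal matrices

$$A_x=(I-c_x\Theta_x^{-2})^{1/2},\qquad A_y=(I-c_y\Theta_y^{-2})^{1/2}$$

are positive definite. We first identify $\mathring V_x^H\mathring V_y$ up to a change of basis on each side.

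**Theorem IV.1.** *Assume (1) and (2). There are random square matrices $\Omega_x,\Omega_y$ with $\Omega_x^H\Omega_x\to I_{k_x}$ and $\Omega_y^H\Omega_y\to I_{k_y}$ such that*

$$\Omega_x^H\,\mathring V_x^H\mathring V_y\,\Omega_y\xrightarrow{\text{a.s.}}A_x\widetilde K_{xy}A_y .$$

*Proof.* Deferred to the Appendix. □

The main theorem of [4] follows, together with the value of the limit.

**Theorem IV.2.** *Assume (1) and (2). For every $i\le\min(k_x,k_y)$,*

$$\widehat\rho^{(i)}_{\rm icca}\xrightarrow{\text{a.s.}}\sigma_i\big(A_x\widetilde K_{xy}A_y\big).$$

*This limit is zero for $i>k$. If $k\ge1$, then almost surely*

$$\lim\widehat\rho^{(k)}_{\rm icca}\ \ge\ \sigma_{\min}(A_x)\,\kappa_k\,\sigma_{\min}(A_y)\ >\ 0 .$$

*Proof.* Deferred to the Appendix. □

### B. Individual Singular Vectors

Our proof does not pass through the entrywise limits of [4, Theorem V.1], but it recovers them.

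**Corollary IV.1.** *Assume (1). Suppose that $\theta_i^{(x)}>c_x^{1/4}$ and $\theta_j^{(y)}>c_y^{1/4}$, and that neither strength is repeated within its own dataset. The other strengths are arbitrary. Then*

$$\big|[\mathring V_x^H\mathring V_y]_{ij}\big|\xrightarrow{\text{a.s.}}\big|[P_{xy}]_{ij}\big|\;\alpha(\theta^{(x)}_i,c_x)\,\alpha(\theta^{(y)}_j,c_y),\qquad \alpha(\theta,c)=\sqrt{\frac{\theta^4-c}{\theta^2(1+\theta^2)}}.$$

*Proof.* Deferred to the Appendix. □

The formula printed in [4] has $K_{xy}$ in place of $P_{xy}$ and a different expression for $\alpha$. It needs correction, since it is unbounded in the signal strengths while the left side is at most one. The corollary excludes ties because, at a repeated strength, individual singular vectors need not line up with individual signals. Theorems IV.1 and IV.2 allow ties.

### C. Comparison with the Resolvent Proof

The table lists the steps behind the proof in [4], including those it imports from [7], and what replaces each one.

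| Task | Resolvent proof | Present proof |
|---|---|---|
| Bound the noise | Limit theorem for the largest singular value | Triangle inequality for a band matrix |
| Find the outliers and their vectors | Marchenko–Pastur law, concentration of resolvent forms, zeros of a determinant, evaluation of the $D$-transform and its derivative | Entrywise limit of the same band matrix, and the identity (8) |
| Remove cross terms | A further resolvent argument [4, Theorem A.1] | A random direction is nearly orthogonal to a given vector |

The argument in [4] is written for $k=\min(k_x,k_y)$ and tracks individual singular vectors. Working with subspaces covers smaller $k$ and repeated strengths with no extra step.

## V. Conclusion

The ICCA threshold $\theta>c^{1/4}$ is the condition that the geometric sequence with ratio $\sqrt c/\theta^2$ be square summable. After normalization, the first term of this sequence is $\sqrt{1-c/\theta^4}$, which is the factor by which the corresponding row or column of $\widetilde K_{xy}$ shrinks. Our argument uses the Gaussian noise assumed in the theorem. We have not treated the separate extensions in [4] to missing data and to other noise models.

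## Appendix

### Lemma needed to prove Theorem IV.1

For a standard Gaussian vector $g\in\mathbb F^l$, the Chernoff bound for the chi-square distribution gives

$$\mathbb P\big(\,\big|\|g\|-\sqrt l\,\big|>t\big)\le2e^{-t^2/2}. \tag{3}$$

We regard $\mathbb F^n$ as the first $n$ coordinates of $\ell^2$, with basis $e_1,e_2,\dots$, and extend matrices by zeros. For a fixed integer $d\ge1$ and $c\ge 0$, define operators on $\ell^2$ by

$$(S\xi)_j=\xi_{j+d},\qquad T=\sqrt c\,I+S .$$

**Lemma A.1.** *Let $N$ be an $m\times n$ standard Gaussian matrix, with $m,n\to\infty$ and $m/n\to c$. There is an $n\times n$ unitary matrix $R=I_d\oplus R'$, depending only on $N$, such that almost surely*

$$\limsup\frac{\|N\|}{\sqrt n}\le1+\sqrt c\qquad\text{and}\qquad \frac1nR^HN^HNR\,\xi\to T^HT\xi\quad\text{for all }\xi\in\ell^2 .$$

*Proof.* We use the reduction of [14]. For $j=1,\dots,\min(m,n)$ in turn, perform two operations.

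(a) Apply a unitary to rows $j,\dots,m$ that turns the part of column $j$ in these rows into $(\text{its length},0,\dots,0)^T$.

(b) If $j+d\le n$, apply a unitary to columns $j+d,\dots,n$ that turns the part of row $j$ in these columns into $(\text{its length},0,\dots,0)$.

Neither operation disturbs the rows or columns with index below $j$. Each unitary is chosen as a function of the one vector that it straightens, and that vector is independent of the rest of the unfinished block. By rotational invariance and induction, the unfinished block stays standard Gaussian.

The first $d$ columns are never mixed. The result is therefore $B=LNR$, with $L$ unitary and $R=I_d\oplus R'$. Its nonzero entries lie on $d+1$ diagonals:

- $B_{jj}$ is the length of a standard Gaussian vector of dimension $m-j+1$;
- $B_{j,j+1},\dots,B_{j,j+d-1}$ are standard Gaussian scalars;
- $B_{j,j+d}$ is the length of a standard Gaussian vector of dimension $n-d-j+1$.

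Apply (3) with $t=n^{1/4}$ to these $O(n)$ entries. By the Borel–Cantelli lemma, almost surely they equal $\sqrt{m-j+1}$, $0$ and $\sqrt{n-d-j+1}$, respectively, up to a uniform error $O(n^{1/4})$.

The norm of a matrix supported on one diagonal is the largest modulus of its entries. Hence

$$\|N\|=\|B\|\le\sqrt m+\sqrt n+O(n^{1/4}).$$

For each fixed $j$, the same estimates give $Be_j/\sqrt n\to Te_j$ and $B^He_j/\sqrt n\to T^He_j$. Since $\|B\|/\sqrt n$ is bounded, both limits extend to every vector of $\ell^2$, and they can be composed. As $B^HB=R^HN^HNR$, the lemma follows. □

### Proof of Theorem IV.1

Steps 1 and 2 are carried out for each dataset. We write them for $X$, put $d=k_x$, and drop the subscript $x$ where possible.

**Step 1: a change of basis.** Complete $U$ to a unitary matrix $[U,U_\perp]$ and put

$$G=n^{-1/2}X^HU(I+\Theta)^{-1/2},\qquad Z=U_\perp^HX .$$

Then

$$\tfrac1nX^HX=G(I+\Theta)G^H+\tfrac1nZ^HZ. \tag{4}$$

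The matrix $Z$ is standard Gaussian of size $(p-d)\times n$. Orthogonal components of the noise are independent, so $Z_x$, $Z_y$ and the pair $(G_x,G_y)$ are independent.

The entries of $G^HG$ and $G_x^HG_y$ are averages of $n$ i.i.d. variables with a fixed law and finite fourth moment. The fourth-moment law of large numbers gives $G^HG\to I_d$ and $G_x^HG_y\to\widetilde K_{xy}$. Hence $E=G(G^HG)^{-1/2}$, which has orthonormal columns, satisfies

$$E=G+o(1),\qquad E_x^HE_y\to\widetilde K_{xy}. \tag{5}$$

Complete $E$ to a unitary matrix $Q=[E,E_\perp]$. Given the data, choose $E_\perp$ uniformly at random among all completions, independently for the two datasets. Put $N=ZQ$. Conditionally on $(G_x,G_y,Q_x,Q_y)$, the matrices $N_x,N_y$ are independent and standard Gaussian. Thus

$$(N_x,N_y)\ \text{ is independent of }\ (G_x,G_y,Q_x,Q_y). \tag{6}$$

Apply Lemma A.1 to $N$. The first $d$ columns of $QR$ are those of $E$, so (4) becomes

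$$J_n:=\tfrac1n(QR)^HX^HX(QR)=D_n+\tfrac1nR^HN^HNR,$$

where $D_n=E^HG(I+\Theta)G^HE\oplus0$. The matrix $D_n$ has rank at most $d$ and, by (5), converges in norm to $D=(I+\Theta)\oplus0$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $J_n$. The lemma and the min-max principle give

$$J_n\xi\to(D+T^HT)\xi\quad\text{for all }\xi\in\ell^2,\qquad \limsup\mu_{d+1}\le(1+\sqrt c)^2. \tag{7}$$

**Step 2: the leading eigenvectors.** For $1\le i\le d$, put $r_i=\sqrt c/\theta_i^2$. Hypothesis (2) says exactly that $r_i<1$. Define

$$\xi_i=a_i\big(e_i+r_ie_{i+d}+r_i^2e_{i+2d}+\cdots\big),\qquad a_i=\sqrt{1-r_i^2}.$$

These unit vectors have disjoint supports. So $\Xi=[\xi_1,\dots,\xi_d]$ has orthonormal columns, and its top $d\times d$ block is $A$.

From the definition, $S\xi_i=r_i\xi_i$ and $r_iS^H\xi_i=\xi_i-a_ie_i$. Therefore $T\xi_i=(1+\theta_i^2)r_i\xi_i$, and

$$(D+T^HT)\xi_i=(1+\theta_i^2)\big(a_ie_i+\sqrt c\,r_i\xi_i+\xi_i-a_ie_i\big)=\lambda_i\xi_i, \tag{8}$$

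where

$$\lambda_i=(1+\theta_i^2)(1+c/\theta_i^2)=(1+\sqrt c)^2+\theta_i^2(1-r_i)^2>(1+\sqrt c)^2 .$$

The columns of $W=(QR)^H\mathring V$ are the $d$ leading eigenvectors of $J_n$. On their orthogonal complement, all eigenvalues of $J_n$ are at most $\mu_{d+1}$. By (7) and (8), for large $n$,

$$\|(I-WW^H)\xi_i\|\le\frac{\|(J_n-\lambda_i)\xi_i\|}{\lambda_i-\mu_{d+1}}\to0. \tag{9}$$

Thus $W\Omega=\Xi+o(1)$ for the $d\times d$ matrix $\Omega=W^H\Xi$. In particular, $\Omega^H\Omega\to I_d$.

Now multiply by $QR$. The top block of $R\Xi$ is still $A$. Call its lower block $M$; it depends only on $N$, and $\|M\|\le1$. We obtain

$$\mathring V\Omega=EA+E_\perp M+o(1). \tag{10}$$

**Step 3: the two datasets.** Condition on $G_x,G_y,N_x,N_y$ and $Q_y$. This fixes $E_x$, $M_x$ and $E_yA_y+E_{y,\perp}M_y$. By (6), the completion $E_{x,\perp}$ is still uniform. So each column $h$ of $E_{x,\perp}M_x$ is uniform on a sphere of radius at most one in a subspace of dimension $n-k_x$.

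For any fixed $v$ with $\|v\|\le1$, the variable $|h^Hv|$ is then stochastically dominated by $|g_1|/\|g\|$, where $g\in\mathbb F^{n-k_x}$ is standard Gaussian. By (3), the probabilities $\mathbb P(|h^Hv|>\varepsilon)$ have a summable bound that does not depend on $v$. The Borel–Cantelli lemma gives

$$(E_{x,\perp}M_x)^H(E_yA_y+E_{y,\perp}M_y)\to0.$$

Exchanging the roles of the datasets, the same argument gives $(E_xA_x)^HE_{y,\perp}M_y\to0$. By (10) and (5),

$$\Omega_x^H\mathring V_x^H\mathring V_y\Omega_y=A_xE_x^HE_yA_y+o(1)\to A_x\widetilde K_{xy}A_y. \qquad\square$$

### Proof of Theorem IV.2

For any matrix $C$ and square matrices $F,F'$ of matching sizes,

$$\sigma_{\min}(F)\,\sigma_i(C)\,\sigma_{\min}(F')\le\sigma_i(FCF')\le\|F\|\,\sigma_i(C)\,\|F'\|.$$

All singular values of $\Omega_x$ and $\Omega_y$ tend to one, so Theorem IV.1 gives $\sigma_i(\mathring V_x^H\mathring V_y)\to\sigma_i(A_x\widetilde K_{xy}A_y)$. The same inequalities, with $F=A_x$, $C=\widetilde K_{xy}$ and $F'=A_y$, give the other two claims. □

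### Proof of Corollary IV.1

Step 1 did not use (2), and (8) holds for each strength above $c^{1/4}$. On that range, $(1+\theta^2)(1+c/\theta^2)$ is strictly increasing in $\theta$. We show that all eigenvalues of $J_n$ other than $\mu_i$ stay away from $\lambda_i$.

If $i>1$, testing $J_n$ on the span of $\xi_1,\dots,\xi_{i-1}$ gives $\liminf\mu_{i-1}\ge\lambda_{i-1}>\lambda_i$.

If $i=d$, then $\limsup\mu_{i+1}<\lambda_i$ by (7). If $i<d$, choose $\theta'$ with $\max(\theta_{i+1},c^{1/4})<\theta'<\theta_i$ and put

$$J_n'=J_n+\sum_{l=i+1}^d(\theta'^2-\theta_l^2)\,e_le_l^H\ \succeq\ J_n .$$

This matrix satisfies (7) with strengths $\theta_1,\dots,\theta_i,\theta',\dots,\theta'$, all above the threshold. Applying Step 2 to it, and marking its quantities with primes, we get

$$\Omega'^H\operatorname{diag}(\mu_1',\dots,\mu_d')\,\Omega'=\Xi'^HJ_n'\Xi'+o(1)\to\operatorname{diag}(\lambda_1',\dots,\lambda_d').$$

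Since $\Omega'^H\Omega'\to I_d$, it follows that $\mu_{i+1}\le\mu_{i+1}'\to\lambda_{i+1}'<\lambda_i$.

The estimate (9) now applies with $W$ replaced by its $i$-th column $w_i$, and with the distance from $\lambda_i$ to the other eigenvalues in the denominator. It gives $\xi_i=\omega w_i+o(1)$ for scalars with $|\omega|\to1$. The same holds for the index $j$ in $Y$. Step 3, applied to this one pair of columns, yields

$$\big|[\mathring V_x^H\mathring V_y]_{ij}\big|\to a_{x,i}\,\big|[\widetilde K_{xy}]_{ij}\big|\,a_{y,j}.$$

This is the stated limit, because $\alpha(\theta,c)=\sqrt{1-c/\theta^4}\cdot\theta/\sqrt{1+\theta^2}$. □
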